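# THE TRADE-OFF BETWEEN GAUSSIAN MEASUREMENTS AND ROUNDS OF WEIGHTED ℓ₁ MINIMIZATION FOR VERY SPARSE SIGNALS WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, to leading order, how many noiseless Gaussian measurements are needed to recover a sparse signal with a reference signal and a fixed number $R$ of rounds of weighted $\ell_1$ minimization. The signal and the reference consist of $n$ i.i.d. pairs satisfying a limit-law assumption. The expected sparsity $k$ satisfies $k\to\infty$ and $k/n\to0$.

The answer is $2c_Rk\ln(n/k)$, with an explicit constant $c_R$. One linear program per round attains it. The matching lower bound covers every rule that computes positive weights from the reference, the measurements, the earlier solutions and the matrix columns in their supports. It allows unlimited computation and $(n/k)^{o(1)}$ programs in each round. Compared with one round, $R$ rounds save at most a factor $R$, and suitable references approach this factor.

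***Index Terms*—** Adaptivity, compressed sensing, lower bounds, reweighted $\ell_1$ minimization, side information.

## 1. INTRODUCTION

Basis pursuit recovers a $k$-sparse vector $x\in\mathbb R^n$, with $1\ll k\ll n$, from Gaussian measurements $y=Ax\in\mathbb R^m$ once $m$ exceeds about $2k\ln(n/k)$ [2]. Fewer measurements can suffice if the decoder holds a reference $w$ that resembles $x$ [3], or an estimate of the support [4].

Ravazzi and Magli [1] use the reference through a two-component Laplace mixture. Their estimation problem involves both the signal and the probabilities that its entries are small. They freeze these probabilities at the values suggested by $w$. What remains is one program of the form

$$\min_{z\in\mathbb R^n}\ \sum_{i=1}^n\lambda_i|z_i|\quad\text{s.t. } Az=y, \tag{1}$$

which they call 2LMM-CS. Their analysis suggests that roughly $k$ measurements suffice when $w$ is accurate enough to separate the support from the other entries.

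When the reference is less accurate, one can try to improve the method by using better weights, by trying many parameter values, or by feeding the solution back as a new reference. We determine how much these three changes can achieve together.

Weights for a single program are optimized in [5, 6]. Iterative reweighting was proposed in [7, 8]. For $k$ proportional to $n$, Khajehnejad et al. [9] prove that a particular two-step scheme improves on basis pursuit, but do not obtain its threshold. In the same regime, there are lower bounds for one permutation-invariant convex penalty [10] and for a fixed number of first-order steps [11]. For $k\ll n$, Takeuchi [12] finds the threshold of Bayesian message passing. Gamarnik and Zadik [13] place an overlap gap for binary signals at order $k\ln n$, as evidence of hardness. None of these results gives the best performance attainable with a prescribed number of rounds of (1).

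We compute this performance for every fixed number of rounds, under the signal model of Sec. 2.1 and for the decoders of Sec. 2.2. The main contribution is the lower bound. It requires no continuity or efficiency of the weighting rule, and it is unchanged if each round solves $(n/k)^{o(1)}$ programs. In particular, two successive programs can succeed where that many parallel programs fail.

The proof excludes solutions having an intermediate overlap with the support, an idea taken from the overlap gap approach [13]. One counting step is the random-subset argument of [14, 15]. The optimal decoder combines support detection [8] with the small-probability form of the weights in [6].

## 2. SIGNAL MODEL AND REWEIGHTING DECODERS

### 2.1. Modeling the signal and the reference

The pairs $(x_i,w_i)$, $i\in[n]$, are i.i.d., with a law that may depend on $n$ and satisfies $\mathbb P(x_i\ne0)=k/n$. We assume $k\to\infty$ and $L:=\ln(n/k)\to\infty$. Set

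$$S=\operatorname{supp}(x),\qquad p_i=\mathbb P(x_i\neq0\mid w_i),\qquad \Lambda_i=\min\Big\{1,\frac{\ln(1/p_i)}{L}\Big\}.$$

Thus $\Lambda_i$ measures how unexpected a nonzero entry at $i$ remains after the reference is observed.

**Assumption.** Conditionally on $x_1\ne0$, the pair $(|x_1|,\Lambda_1)$ converges in law to a pair $(X,\Lambda)$ with $0<X<\infty$ a.s. and $\mathbb E\Lambda>0$.

The mixture of [1], with its narrow component set to zero, gives an exponential $X$. Without a reference, $\Lambda=1$. The variables $X$ and $\Lambda$ may be dependent.

The matrix $A\in\mathbb R^{m\times n}$ has i.i.d. standard Gaussian entries and is independent of $(x,w)$. Its columns are $a_i$, and

$$\frac{m}{2kL}\to c\in[0,\infty).$$

We write w.h.p. for "with probability tending to one". For random quantities, $o(\cdot)$ is meant in probability. Unlabelled norms are Euclidean or operator norms.

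For bounded $f$, the sum $k^{-1}\sum_{i\in S}f(|x_i|,\Lambda_i)$ has variance $O(1/k)$. It is therefore at least $\mathbb Ef(X,\Lambda)-o(1)$ if $f$ is lower semicontinuous, and at most $\mathbb Ef(X,\Lambda)+o(1)$ if $f$ is upper semicontinuous. We use this without further comment.

### 2.2. Decoders of given depth and width

The *solution* of (1) means its lexicographically smallest minimizer. For positive weights, the columns in its support are linearly independent. Otherwise, a small move along a kernel vector would improve the objective or the lexicographic order. Hence the support has at most $m$ elements.

**Definition 1.** *A decoder of depth $R$ and width $N$ works in $R$ rounds. In each round it chooses $N$ weight vectors in $(0,\infty)^n$ and receives the corresponding solutions of (1). An index is* seen *once it belongs to the support of a solution. The* record *consists of the solutions received and the columns with seen indices. The weights of each round, and the final output, are arbitrary measurable functions of $w$, $y$ and the record so far.*

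2LMM-CS has depth one, and a grid search over its parameters only increases the width. Repeating it $R$ times gives depth $R$. The schemes of [7, 9] are also covered. Some restriction on access to $A$ is necessary, since a rule that reads every column can find $x$ by exhaustive search once $m>|S|$.

### 2.3. The threshold constants

Let $Z=X/\sqrt\Lambda\in(0,\infty]$. For $0\le t\le s\le\infty$ with $t<\infty$, define

$$F(s,t)=\mathbb E\big[\min\{X^2/t^2,\Lambda\};\ Z<s\big],$$

where the minimum equals $\Lambda$ if $t=0$. This function is nondecreasing in $s$, and continuous and nonincreasing in $t$. Define

$$c_R=\inf_{\infty=t_0>t_1\ge\dots\ge t_{R-1}>t_R=0}\ \ \max_{1\le r\le R}F(t_{r-1},t_r). \tag{2}$$

With $H(t)=t^{-2}\,\mathbb E[X^2;Z<t]$ and $H(0)=0$, we have

$$F(s,t)=\mathbb E[\Lambda;\ t\le Z<s]+H(t). \tag{3}$$

The first term is the cost of locating the entries found in the current round. The second is the interference from those left for later rounds.

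**Proposition 1.** *Let $c_\infty=\sup_tH(t)$. Then $c_1=\mathbb E\Lambda$ and*

$$\max\{c_1/R,\ c_\infty\}\le c_R\le c_1/R+c_\infty.$$

*Proof.* Along any sequence in (2), the first terms of (3) sum to $\mathbb E\Lambda$. This gives the value of $c_1$ and the bound $c_R\ge c_1/R$. Every $t$ lies in some interval $[t_r,t_{r-1}]$, and then $F(t_{r-1},t_r)\ge F(t,t)=H(t)$.

For the upper bound, choose quantiles $t_r$ such that

$$\mathbb E[\Lambda;Z>t_r]\le rc_1/R\le\mathbb E[\Lambda;Z\ge t_r].$$

Then $\mathbb E[\Lambda;t_r<Z<t_{r-1}]\le c_1/R$. The rest of (3) is at most $c_\infty$, because $H(t)+\mathbb E[\Lambda;Z=t]=\lim_{t'\downarrow t}H(t')$. ∎

## 3. COMPRESSED SENSING WITH PRIOR INFORMATION IN R ROUNDS

Both theorems concern the model of Sec. 2.1, with $R$ fixed.

**Theorem 1.** *Let $c<c_R$ and $\ln N=o(L)$. For every decoder of depth $R$ and width $N$, the probability that its output equals $x$ tends to zero.*

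The estimates in the proof are uniform over decoders, so randomization does not help.

For the converse direction, start from $T_0=\emptyset$. In round $r$, compute the solution $\hat x^r$ of (1) and update $T_r$ according to

$$\lambda_i=\omega+\sqrt{\Lambda_i}\,\mathbf 1\{i\notin T_{r-1}\},\qquad T_r=T_{r-1}\cup\{i:|\hat x^r_i|>\gamma\}. \tag{4}$$

This decoder has width one. It uses the probabilities $p_i$, which the decoders of Theorem 1 may also use.

**Theorem 2.** *Let $c>c_R$ and $0<\omega=\omega_n\to0$. For every sufficiently small fixed $\gamma>0$, the decoder (4) satisfies $\hat x^R=x$ w.h.p.*

**Corollary 1.** *If $c<\mathbb E\Lambda$, then w.h.p. 2LMM-CS fails simultaneously for any $(n/k)^{o(1)}$ choices of its parameters, selected from $(w,y)$ and giving positive weights.*

### 3.1. Gaussian tools

For a nonempty bounded set $\mathcal T$, let $W(\mathcal T)=\mathbb E\sup_{u\in\mathcal T}\langle g,u\rangle$, where $g$ is standard Gaussian. We use three known results.

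**(G1)** (Gordon's inequalities [16], with Gaussian concentration.) Let $\mathcal T\subset\mathbb R^m$ lie in the centered ball of radius $\varrho$, and let $G$ be an $m\times j$ standard Gaussian matrix. With probability at least $1-2e^{-\tau^2/2}$,

$$\Big|\sup_{u\in\mathcal T}\langle G\nu,u\rangle-W(\mathcal T)\Big|\le\varrho(\sqrt j+\tau)\quad\text{for all unit }\nu\in\mathbb R^j.$$

In particular, $\|A_S\|\le\sqrt m+2\sqrt k$ w.h.p.

**(G2)** (Escape through a mesh [17].) Let $\mathcal T$ be a closed subset of the unit sphere of $\mathbb R^n$ with $W(\mathcal T)\le(1-\delta)\sqrt m$, where $\delta>0$ is fixed and $m\to\infty$. Then $\mathcal T\cap\ker A=\emptyset$ w.h.p.

**(G3)** (The ε-net theorem [18].) Consider half-spaces in $\mathbb R^m$, whose VC dimension is $d=m+1$. The probability that $n'\ge\max\{d,8/q\}$ independent samples miss some half-space of probability greater than $q$ is at most $2(2en'/d)^d2^{-qn'/2}$.

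**Lemma 1.** *Fix $0<\ell'<\ell\le1$. Take at least $ke^{\ell L}/4$ independent standard Gaussian vectors $g_i\in\mathbb R^m$. For large $n$, with probability at least $1-\exp(-ke^{(\ell-\ell')L/2})$,*

$$\max_i\langle g_i,u\rangle\ge\sqrt{2\ell'L}\,\|u\|\quad\text{for all }u.$$

*Proof.* Apply (G3) with $n'=\lceil ke^{\ell L}/4\rceil$ and $q=\frac12\mathbb P(\mathcal N(0,1)\ge\sqrt{2\ell'L})$. Then $qn'=ke^{(\ell-\ell'-o(1))L}$, whereas $d\ln(2en'/d)=O(kL^2)$. ∎

### 3.2. Proof of Theorem 1

We define nested subsets $S_0\supset\dots\supset S_R$ of the support and show that almost all of $S_r$ is still unseen after $r$ rounds.

**Choice of the subsets.** Fix $c'\in(c,c_R)$. There are levels $\infty=t_0>t_1\ge\dots\ge t_R>0$ with

$$F(t_{r-1},t_r)\ge c'\quad(1\le r\le R),\qquad \mathbb P(Z<t_R)>0.$$

To construct them, suppose that all steps before $r$ give equality. Then $F(t_{r-1},0)>c'$, since otherwise any continuation in (2) would give $c_R\le c'$. If $r\ge2$ and $F(t_{r-1},t_{r-1})\ge c'$, set all remaining levels equal to $t_{r-1}$. Otherwise, continuity gives $t_r\in(0,t_{r-1})$ with $F(t_{r-1},t_r)=c'$. For $r=1$ this uses $F(\infty,t)\to0$ as $t\to\infty$. In either case $\mathbb P(Z<t_r)>0$: in the first because $F(t_r,t_r)>0$, and in the second because $F(t_{r-1},t_r)<F(t_{r-1},0)$.

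For a large constant $M$, put

$$S_r=\big\{i:\ 1/M<|x_i|<M,\ \ \Lambda_i>1/M,\ \ |x_i|<t_r\sqrt{\Lambda_i}\big\}.$$

By monotone convergence, we can fix $M$, $\epsilon\in(0,1/3)$ and $\zeta>0$ so that the following event $\mathcal G$ holds w.h.p.:

$$|S|\le2k,\qquad |S_R|\ge\zeta k,\qquad \|A_S\|\le\sqrt m+2\sqrt k,$$

$$(1-3\epsilon)^2\sum_{i\in S_r}\min\{x_i^2/t_{r+1}^2,\Lambda_i\}\ge(c+\zeta)k\qquad(0\le r<R). \tag{5}$$

On $\mathcal G$ we have $\|A_S\|^2\le m+o(kL)$.

Let $\phi_r=k(NL)^{r-R-1}$. Let $\mathcal E_r$ be the event that at most $\phi_r$ elements of $S_r$ are seen in the first $r$ rounds. The event $\mathcal E_0$ is certain, and we prove by induction that each $\mathcal E_r$ holds w.h.p.

Fix $r\le R$ and put $j=\lceil\phi_r\rceil$. Then

$$j=o(k),\qquad \ln(k/j)=o(L). \tag{6}$$

In particular, when $|S|\le2k$, the set $S$ has only $e^{o(jL)}$ subsets of size $O(j)$.

**Deleting columns.** The *$V$-run* is the execution of the decoder with the constraint $z_V=0$ added to every program. It stops if a program is infeasible. It depends only on $(w,y,A_{V^c})$. We use two facts.

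**(F1)** If the $V$-run sees no index of $V'$ in its first $r$ rounds, then the $(V\cup V')$-run has the same record in those rounds. It therefore uses the same weights in round $r+1$.

**(F2)** Almost surely, any $m$ columns are independent, and $y$ is not in the span of fewer than $m$ columns unless they include all those indexed by $S$. Hence a solution $z$ whose support does not contain $S$ has exactly $m$ nonzero entries. Its dual solution is the unique $u$ satisfying $\langle a_i,u\rangle=\lambda_i\operatorname{sign}(z_i)$ on $\operatorname{supp}(z)$. This vector obeys $|\langle a_i,u\rangle|\le\lambda_i$ for every undeleted $i$.

The next lemma says that the record does not help to guess unseen elements of $S_r$.

**Lemma 2.** *Fix $\ell,\delta>0$. Suppose that at most $N$ lists, each of at most $ke^{\ell L}$ indices, are computed from $w$, $y$ and the record of the first $r$ rounds. W.h.p., on $\mathcal E_r$, each list contains fewer than $\phi_r$ indices $i\in S_r$ that are unseen in those rounds and have $\Lambda_i\ge\ell+\delta$.*

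*Proof.* For disjoint $V,I$, let $E(V,I)$ be the event that $I$ is contained in a list of the $(V\cup I)$-run. Suppose that the conclusion fails. Let $J$ be the seen part of $S_r$, and let $I$ consist of $j$ offending indices from one list. Then $|J|\le j$, and by (F1) the event $E(V,I)$ holds for $V=S_r\setminus(I\cup J)$.

*Step 1: removing $I$ from the signal.* Let $x^I$ be $x$ with the entries in $I$ set to zero. Given $w$ and the signal, $E(V,I)$ depends only on $A_{(V\cup I)^c}$ and on

$$\rho=y-A_{(V\cup I)^c}\,x_{(V\cup I)^c}.$$

The vector $\rho$ is independent of these columns. Its entries are independent centered Gaussians, with variance $\|x_{V\cup I}\|^2$ for the signal $x$ and $\|x_V\|^2$ for the signal $x^I$.

On $\mathcal G$, we have $\chi:=\|x_I\|^2/\|x_V\|^2=O(j/k)$, and the log-likelihood ratio is

$$-\frac m2\ln(1+\chi)+\frac{\chi\|\rho\|^2}{2\|x_{V\cup I}\|^2}\le\frac{m\chi^2}{4}+o(kL)\chi=o(jL).$$

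Thus the probability of $E(V,I)\cap\mathcal G$ under $x$ is at most $e^{o(jL)}$ times the probability of $E(V,I)$ under $x^I$.

*Step 2: averaging over the signal.* For fixed $w$, $I$ and $J$, the set $V$ is a function of $x^I$, and $x_I$ is independent of $x^I$. Since $p_i\le e^{-(\ell+\delta)L}$ on $I$,

$$\mathbb P(x_i\ne0\ \text{for all } i\in I\mid w)\le\big(2e^{-(\ell+\delta)L}\big)^j\,\mathbb P(x_I=0\mid w).$$

Summing over $I$ and $J$ bounds the probability of failure on $\mathcal G$ by

$$e^{-(\ell+\delta-o(1))jL}\ \mathbb E\Big[\mathbf 1_{\{|S|\le2k\}}\sum_{J\subset S_r,\ |J|\le j}\#\{I\subset S^c:\ |I|=j,\ E(S_r\setminus J,I)\}\Big]. \tag{7}$$

*Step 3: counting records.* Fix $(w,y,A)$ and $V$. Among the $(V\cup I)$-runs with $|I|=j$, choose one representative $I$ for each distinct record of the first $r$ rounds. Let $B_I$ be its seen set. It is disjoint from $I$ and has size at most $RNm$.

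Distinct representatives cannot satisfy both $B_I\cap I'=\emptyset$ and $B_{I'}\cap I=\emptyset$. By (F1), both records would then equal that of the $(V\cup I\cup I')$-run.

Let $\Omega$ contain each index independently with probability $q=j/(j+RNm)$. The events $\{I\subset\Omega,\ B_I\cap\Omega=\emptyset\}$ are disjoint, and each has probability at least $(q/e)^j$. By (6), there are at most $(e/q)^j=e^{o(jL)}$ records.

The lists of one record contain at most $N(eke^{\ell L}/j)^j=e^{(\ell+o(1))jL}$ sets of size $j$. There are $e^{o(jL)}$ choices of $J$. Hence (7) is at most $e^{-(\delta-o(1))jL}$, which tends to zero. ∎

**Normalizing the weights.** Scaling the weights does not change a solution. For the analysis, scale each weight vector so that

$$\max\{\|u\|:\ |\langle a_i,u\rangle|\le\lambda_i\ \text{for all }i\notin S\}=(2L)^{-1/2}. \tag{8}$$

For $V\subset S$, the normalized weights of the $V$-run are functions of $(x,w,y,A_{V^c})$. All its dual solutions have norm at most $(2L)^{-1/2}$. Until the end of the induction step, assume $r<R$.

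**Lemma 3.** *There is a constant $C$ such that w.h.p., on $\mathcal E_r$, the following holds for every program of round $r+1$. All but at most $C\phi_r$ of the previously unseen $i\in S_r$ satisfy*

$$\lambda_i\ge(1-\epsilon)\sqrt{\Lambda_i}. \tag{9}$$

*Proof.* Take an integer $C\ge3M/\epsilon$ and put $\delta=1/C$. For each $\ell\in\{2\delta,3\delta,\dots,1-\delta\}$, let $D_\ell$ list the $\lfloor ke^{\ell L}\rfloor$ indices of smallest weight, with ties broken by index. We claim that w.h.p., for all programs of the round,

$$\max_{i\in D_\ell\setminus S}\langle a_i,u\rangle\ge\sqrt{2(\ell-\delta)L}\,\|u\|\quad\text{for all }u. \tag{10}$$

Condition on $(x,w)$ with $|S|\le2k$, and fix a set $B$ of at most $RNm$ indices. If the $B^c$-run reaches round $r+1$, its lists depend only on $A_{S\cup B}$. Each $D_\ell$ contains at least $ke^{\ell L}/4$ indices outside $S\cup B$, so Lemma 1 applies to their columns. There are at most $\exp(ke^{o(L)})$ choices of $B$ and of a program, so the union bound tends to zero. By (F1), the actual lists arise when $B$ is the set seen in the first $r$ rounds. This proves (10).

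Apply (10) to a maximizer in (8). Some index of $D_\ell$ then has weight at least $\sqrt{\ell-\delta}$, and so does every index outside $D_\ell$.

For $i\in S_r$, choose $\ell$ with $\ell+\delta\le\Lambda_i<\ell+2\delta$. If $i\notin D_\ell$, then

$$\lambda_i^2>\Lambda_i-3\delta\ge(1-\epsilon)\Lambda_i,$$

which implies (9). By Lemma 2, each level $\ell$ contributes fewer than $\phi_r$ unseen exceptions. ∎

**The deleted columns.** For nonempty $V\subset S$, put $b_V=A_Vx_V/\|x_V\|^2$. Conditionally on $(x,w,y,A_{V^c})$, the vector $b_V$ is fixed and

$$A_V\overset{d}{=}b_Vx_V^\top+G\Pi. \tag{11}$$

Here $G$ is standard Gaussian and $\Pi$ is the projection onto $x_V^\perp$.

**Lemma 4.** *Uniformly over nonempty $V\subset S$ and dual solutions $u$ of the $V$-run,*

$$\|A_V^\top u-\langle b_V,u\rangle x_V\|=o(\sqrt k).$$

*Proof.* Under the conditioning in (11), $u$ is fixed and the displayed vector has law $\mathcal N(0,\|u\|^2\Pi)$. For fixed $\delta>0$ and $|S|\le2k$, its norm exceeds $\delta\sqrt k$ with probability at most $e^{-(\delta^2-o(1))kL}$. There are at most $2^{2k}RN=e^{o(kL)}$ choices of $V$ and of a program. ∎

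Put $\eta=\epsilon/(2\sqrt M)$. Given a program of round $r+1$ of the $V$-run and a set $I\subset V$, define $\Gamma=A_I-b_Vx_I^\top$ and

$$\mathcal K_s=\Big\{u:\ |\langle a_i,u\rangle|\le\lambda_i\ (i\notin V),\quad |\langle b_V,u\rangle|\le\frac{1-2\epsilon}{t_{r+1}},\quad \langle y,u\rangle\ge s\Big\}.$$

**Lemma 5.** *W.h.p., the following holds for all $V\subset S_{r+1}$ with $|S_{r+1}\setminus V|\le(C+1)j$, all $I\subset V$ of size $j$, all programs of round $r+1$ of the $V$-run, and all $s$ with $\mathcal K_s\neq\emptyset$. At least one of these statements is true:*

*(a) $\|\Gamma^\top u\|<2\eta\sqrt j$ for every $u\in\mathcal K_s$;*

*(b) for every nonzero $\nu\in\mathbb R^I$, some $u\in\mathcal K_s$ has $\langle\Gamma\nu,u\rangle<0$.*

*Proof.* We may assume $|S|\le2k$ and $|S_R|\ge\zeta k$, so that $I\ne V$. Fix $V$, $I$ and a program, and condition as in (11). The sets $\mathcal K_s$ are then fixed, compact and nested, and they lie in the ball of radius $(2L)^{-1/2}$. Moreover, $\Gamma$ has the law of $G\Sigma^{1/2}$, where $G$ is an $m\times j$ standard Gaussian matrix and

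$$\Sigma=\mathrm{Id}-x_Ix_I^\top/\|x_V\|^2,\qquad 0\prec\Sigma\preceq\mathrm{Id}.$$

It suffices to prove the alternative for $G$.

Let $\mathcal K^-$ be the union of the nonempty sets with $W(\mathcal K_s)\le\eta\sqrt j$. Let $\mathcal K^+$ be the intersection of the other nonempty sets. Ignore either one if its family is empty. By nesting, compactness and dominated convergence,

$$W(\mathcal K^-)\le\eta\sqrt j\le W(\mathcal K^+).$$

Apply (G1) to both sets with $\tau=\eta\sqrt{jL}/2$. For large $n$, the deviation is less than $\eta\sqrt j$. This gives (a) for the first family and, after replacing $\nu$ by $-\nu$, (b) for the second.

The failure probability is at most $4e^{-\eta^2jL/8}$. By (6), there are only $e^{o(jL)}$ choices of $V$, $I$ and the program. ∎

The last lemma is deterministic, given (F2).

**Lemma 6.** *Let $V\subset S$ with $|V|>j$. Suppose that the solution of (1) has at least $j$ nonzero entries in $V$. Then there is $I\subset V$ of size $j$ such that the solution with $V\setminus I$ deleted is nonzero at every index of $I$.*

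*Proof.* Let $f$ be the objective. Order feasible vectors first by $f$ and then lexicographically. Among the solutions with $V\setminus I$ deleted and $|I|\le j$, let $z$ be the least. We may take $I=V\cap\operatorname{supp}(z)$. Suppose that $|I|<j$. Then restoring any one further column leaves the solution unchanged.

By (F2), $D=\operatorname{supp}(z)$ has size $m$. For $i\notin D$, let $d_i\in\ker A$ be supported on $D\cup\{i\}$, with $i$th entry one. Every $h\in\ker A$ equals $\sum_{i\notin D}h_id_i$, and the directional derivative satisfies

$$f'(z;h)=\sum_{i\in D}\lambda_i\operatorname{sign}(z_i)h_i+\sum_{i\notin D}\lambda_i|h_i|=\sum_{i\notin D}f'(z;h_id_i).$$

No single direction $h_id_i$ improves $z$, and $f$ is piecewise linear. Hence each pair $(f'(z;h_id_i),h_id_i)$ is lexicographically nonnegative. So is their sum, and by convexity so is $(f(z+h)-f(z),h)$. Thus $z$ solves the undeleted problem, contradicting $|I|<j$. ∎

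**The induction step.** Work on $\mathcal G\cap\mathcal E_r$ and on the events of Lemmas 3–5. Fix a program of round $r+1$ of the actual run. All estimates below are uniform in this choice.

Let $U$ be the set of previously unseen $i\in S_r$ satisfying (9), and let $V=U\cap S_{r+1}$. Then $|S_r\setminus U|\le(C+1)\phi_r$. By (F1), deleting any subset of $U$ leaves the weights of this program unchanged.

Suppose that its solution has at least $j$ nonzero entries in $V$. Take $I$ from Lemma 6, and let $z,u$ be the primal and dual solutions with $V\setminus I$ deleted. Put

$$s=\langle y,u\rangle=\sum_i\lambda_i|z_i|.$$

We show that $u\in\mathcal K_s$ and that both alternatives of Lemma 5 fail.

Let $V_1=U\setminus\operatorname{supp}(z)$, which contains $V\setminus I$. By (F2), $z$ and $u$ are also the solutions of this program in the $V_1$-run. Lemma 4 gives a number $\kappa$ with

$$\|A_{V_1}^\top u-\kappa x_{V_1}\|=o(\sqrt k). \tag{12}$$

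On $U\setminus V_1$ we have $|\langle a_i,u\rangle|=\lambda_i$. Consequently,

$$\Big(\sum_{i\in U}\min\{\kappa^2x_i^2,\lambda_i^2\}\Big)^{1/2}\le\|A_S^\top u\|+o(\sqrt k)\le(\sqrt c+o(1))\sqrt k.$$

Comparing this with (5) and (9) gives $|\kappa|<(1-3\epsilon)/t_{r+1}$.

Next, $\langle b_V,u\rangle=\langle x_V,A_V^\top u\rangle/\|x_V\|^2$, and the denominator has order $k$. The indices in $I$ contribute $O(\sqrt{jk})=o(k)$ to the numerator. The others are covered by (12). Hence $\langle b_V,u\rangle=\kappa+o(1)$, and $u\in\mathcal K_s$.

For every $u'\in\mathcal K_s$ and $i\in I$, the definition of $S_{r+1}$ and (9) give

$$|x_i\langle b_V,u'\rangle|\le(1-2\epsilon)\sqrt{\Lambda_i}\le\lambda_i-2\eta. \tag{13}$$

Since $|\langle a_i,u\rangle|=\lambda_i$ on $I$, every entry of $\Gamma^\top u$ has magnitude at least $2\eta$. So (a) fails.

For every $u'\in\mathcal K_s$, we also have

$$\sum_i\lambda_i|z_i|\le\langle Az,u'\rangle\le\sum_{i\notin V}\lambda_i|z_i|+\langle A_Iz_I,u'\rangle.$$

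Together with (13), this yields $\langle\Gamma z_I,u'\rangle\ge2\eta\|z_I\|_1>0$. So (b) fails, a contradiction.

Each program of round $r+1$ therefore sees fewer than $\phi_r$ indices of $V$, and at most $(C+2)\phi_r$ indices of $S_{r+1}$. For large $n$, the total number seen in $S_{r+1}$ is at most

$$\big(1+N(C+2)\big)\phi_r\le NL\phi_r=\phi_{r+1}.$$

This completes the induction.

**The output.** Apply Lemma 2 with $r=R$ and $\ell=\delta=1/(2M)$. Take as the list the support of the output, or the empty set if that support has more than $2k$ elements. W.h.p., the list contains at most $2\phi_R=o(k)$ elements of $S_R$, counting both seen and unseen ones. Since $|S_R|\ge\zeta k$ and $|S|\le2k$, the output differs from $x$. ∎

### 3.3. Proof of Theorem 2

Write $\mu_i=\sqrt{\Lambda_i}$. Here $c>0$.

**Lemma 7.** *Uniformly over $h\in\ker A$, and over $u$ satisfying $|\langle a_i,u\rangle|\le\omega+\mu_i$ for all $i$,*

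$$\sum_{i\notin S}\mu_i|h_i|\ge(1-o(1))\sqrt{ck}\,\|h\|,\qquad \|u\|\le\frac{1+o(1)}{\sqrt{2L}}.$$

*Proof.* For a unit vector $h$,

$$\langle g,h\rangle\le\sqrt{2L}\sum_{i\notin S}\mu_i|h_i|+\Big(\|g_S\|^2+\sum_{i\notin S}\big(|g_i|-\sqrt{2L}\mu_i\big)_+^2\Big)^{1/2}.$$

Given $(x,w)$, the $i$th term of the last sum has mean at most $e^{-L\Lambda_i}\le p_i+k/n$. Also, $|S|$ and $\sum_ip_i$ are at most $2k$ w.h.p. For fixed $c'<c$, the unit vectors with $\sum_{i\notin S}\mu_i|h_i|\le\sqrt{c'k}$ thus form a set with $W\le\sqrt{2c'kL}+O(\sqrt k)$. Now (G2) gives the first claim.

For the second, take $\ell>0$ in the support of the law of $\Lambda$, and $0<\delta<\ell/4$. Let $D=\{i:|\Lambda_i-\ell|<\delta\}$. The sum $\sum_{i\in D}p_i$ has mean of order $k$ and variance at most $k$. Its terms are at most $e^{-(\ell-\delta)L}$, so $|D|\ge ke^{(\ell-2\delta)L}$ w.h.p. Since $D$ is independent of $A$, Lemma 1 gives

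$$\sqrt{2(\ell-3\delta)L}\,\|u\|\le\omega+\sqrt{\ell+\delta}.$$

As $\delta$ is arbitrary, the claim follows. ∎

Choose a sequence in (2) whose maximum is less than $c$. By continuity, there are $\zeta>0$ and numbers $0<t_r'<s_r<t_r$, for $1\le r<R$, such that

$$F(t_{r-1},t_r')\le c-3\zeta\qquad(1\le r\le R),$$

where $t_R'=0$. Put $s_0=\infty$. We prove the following for $r<R$:

(i) $|T_r\setminus S|=o(k)$;

(ii) w.h.p., at most $\zeta k$ indices of $S\setminus T_r$ have $|x_i|/\mu_i>s_r$.

Both statements are trivial for $r=0$. Suppose that they hold for $r-1$, where $1\le r\le R$. By (ii) and $\omega\to0$, the weights of round $r$ satisfy w.h.p.

$$\sum_{i\in S}\min\{x_i^2/t_r'^2,\lambda_i^2\}\le(c-\zeta)k. \tag{14}$$

Let $h=\hat x^r-x$ and suppose that $h\ne0$. Take a dual solution $u$, and let $q$ equal $A^\top u$ on $S$ and zero elsewhere. Lemma 7 gives $\|q\|\le(1+o(1))\sqrt{ck}$. Complementary slackness, $Ah=0$, Lemma 7 and (i) give

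$$-\langle q,h\rangle=\sum_{i\notin S}\lambda_i|h_i|\ge\sum_{i\notin S}\mu_i|h_i|-\sqrt{|T_{r-1}\setminus S|}\,\|h\|\ge(1-o(1))\sqrt{ck}\,\|h\|.$$

Put $\tau=\|h\|/\sqrt{ck}$ and $v=q+h/\tau$. Expanding the square shows that $\|v\|=o(\sqrt k)$.

For $i\in S$ we have $x_i/\tau+v_i=q_i+\hat x_i^r/\tau$, where $q_i\in\lambda_i\,\partial|\hat x_i^r|$. Thus $q_i$ is the projection of $x_i/\tau+v_i$ onto $[-\lambda_i,\lambda_i]$. It follows that

$$\Big(\sum_{i\in S}\min\{x_i^2/\tau^2,\lambda_i^2\}\Big)^{1/2}\ge\|q\|-\|v\|\ge\sqrt{ck}-2\|v\|.$$

By (14), this forces $\tau<t_r'$. For $r=R$ that is impossible, so $\hat x^R=x$ w.h.p.

For $r<R$, we have obtained

$$\hat x^r=x-\tau q+\tau v,\qquad 0\le\tau<t_r',\qquad \|v\|=o(\sqrt k).$$

This also holds when $h=0$, with $\tau=0$ and $v=0$. Outside $S$, only $o(k)$ entries of $\hat x^r$ can exceed $\gamma$ in magnitude, which proves (i).

If $i\in S$ and $|x_i|>s_r\mu_i$, then

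$$|\hat x_i^r|\ge(1-t_r'/s_r)|x_i|-t_r'(\omega+|v_i|).$$

Apart from $o(k)$ indices, such an $i$ can stay outside $T_r$ only if $|x_i|\le2\gamma/(1-t_r'/s_r)$. Since $X>0$ a.s., for small $\gamma$ there are w.h.p. at most $\zeta k/2$ such indices in $S$. This proves (ii) and the theorem. ∎

## 4. NUMERICAL EXAMPLES

The numbers below are rounded evaluations of (2), not simulations. Unless stated otherwise, the nonzero entries are $\mathsf{Laplace}(0,1)$. Write

$$\psi(t)=\mathbb E\min\{X^2/t^2,1\}=\frac{2\big(1-(1+t)e^{-t}\big)}{t^2}.$$

First, suppose that there is no reference. Then $\Lambda=1$ and $F(s,t)=\psi(t)-e^{-s}$. For example, $c_2$ is the common value of $\psi(t)$ and $1-e^{-t}$ at their crossing.

Next, let $w=x+\theta(2L)^{-1/2}g$, with $g$ standard Gaussian and $\theta>0$ fixed. The posterior log-odds of $x_i\neq0$ are

$$-L+Lw_i^2/\theta^2+O(|w_i|+\ln L).$$

Hence $\Lambda=(1-X^2/\theta^2)_+$ and $c_1=1-\psi(\theta)$.

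| Side information | $c_1$ | $c_2$ | $c_3$ | $c_\infty$ |
|---|---|---|---|---|
| None | 1 | 0.58 | 0.43 | 0.17 |
| Noisy reference, $\theta=1$ | 0.47 | 0.27 | 0.21 | 0.09 |

With this reference, the second round saves about 42% of the measurements. Three rounds without any reference need fewer measurements than the best single round with it.

For signals with nonzero entries $\pm1$ and no reference, $c_1=c_\infty=1$. No decoder of fixed depth and width $(n/k)^{o(1)}$ then improves the leading term of basis pursuit. This agrees with the empirical observation on such signals discussed in [9].

Finally, the bound $c_R\ge c_1/R$ cannot be improved, even for Laplace amplitudes. Fix $\xi\in(0,1)$, and let $\nu$ be the law on $[\xi,1]$ with $\nu([v,1])=\xi/v$. If $x_i\ne0$, draw $w_i$ from $\nu$, independently of the amplitude. If $x_i=0$, draw $w_i$ from

$$\frac{k}{n-k}\,(e^{Lv}-1)\,\nu(dv).$$

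This measure has mass at most one, and we place the remaining mass at zero.

Then $p_i=e^{-Lw_i}$ whenever $w_i\ne0$. So $\Lambda$ has law $\nu$ and is independent of $X$, which gives $c_1=\xi(1+\ln(1/\xi))$. Since $v\,\mathbb P(\Lambda>v)\le\xi$ for all $v$, conditioning on $X$ gives $c_\infty\le\xi$. Proposition 1 now yields

$$1\le\frac{R\,c_R}{c_1}\le1+\frac{R}{1+\ln(1/\xi)}.$$

As $\xi\to0$, the saving from $R$ rounds tends to the full factor $R$.

## 5. CONCLUDING REMARKS

In the model of Sec. 2, the best decoder of fixed depth $R$ and width $(n/k)^{o(1)}$ has threshold $2c_Rk\ln(n/k)$, and width one attains it. Once the weights of a method such as 2LMM-CS are chosen well, a parameter search of this size gives no further leading-order gain. Additional rounds give exactly the gain described by (2).

The lower bound does not cover depth growing with $n$, other penalties, or rules that inspect unseen columns. The last class includes message passing and rules that use the full dual certificate $A^\top u$. Whether that certificate lowers the threshold at fixed depth remains open.
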